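# Sharp Trust Region Approximation by Gradient Descent Stopped at the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple solver for the trust region subproblem runs gradient descent until it meets the boundary, and then continues on the sphere. We ask how much is lost if the second phase is dropped. In the first part, the Hessian may be indefinite. We prove that the optimal decrease is at most $2+\frac12\log_2(1/\gamma)$ times the decrease at the first boundary point, where $\gamma$ is the cosine between the gradient and the bottom eigenspace. For gradient flow the factor is $1+\frac12\ln(1/\gamma)$. Both bounds are sharp up to an additive constant, and neither depends on the spectrum, the radius or the length of the gradient. A random start removes $\gamma$ and gives a factor of order $\ln d$ in dimension $d$, whose leading constant we determine. In the second part, the objective is any smooth convex function. We show that, as the step size tends to zero, the worst-case fraction of the optimal decrease tends to an explicit constant $c_\star\approx0.9438$. The extremal trajectory is a logarithmic spiral.

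## 1 Introduction

A trust region method computes each step from the subproblem

$$\min_{\|z\|\le r} f(z)=\tfrac12z^\top Hz+g^\top z, \tag{1}$$

where $H\in\mathbb R^{d\times d}$ is symmetric and may be indefinite. Anonymous (n.d.) proposes a solver with two phases. Phase I is plain gradient descent, and it ends when the iterate reaches the sphere. Phase II is Riemannian gradient descent on the sphere. That analysis bounds the duration of Phase I and the asymptotic rate of Phase II. It leaves aside the quality of the point where the two phases meet.

This point deserves attention, because the outer method does not need an exact solution of (1). A fixed fraction of the optimal decrease is enough for the classical second order convergence theory (Conn et al., 2000). So we ask: *what fraction of the optimal decrease has been collected when Phase I ends?* Algorithm 1 is the solver that stops there.

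**Algorithm 1** Gradient descent stopped at the boundary

```
Input: g, H, radius r, step size η, start z_0 with ‖z_0‖ < r
1: for k = 0, 1, ... do
2:     if ‖z_k − η(Hz_k + g)‖ < r then
3:         z_{k+1} = z_k − η(Hz_k + g)
4:     else
5:         return z_k − η'(Hz_k + g), with η' ∈ (0, η] chosen so that the norm is r
6:     end if
7: end for
```

The standard solver that stops at the boundary is truncated conjugate gradient (CG). On indefinite problems its fraction can be arbitrarily small, even when $g$ makes a $45^\circ$ angle with the bottom eigenvector. Gradient descent behaves differently. The table gives its worst-case ratio of optimal decrease to achieved decrease, where $\beta$ bounds the norm of the Hessian. Each new entry is both an upper and a lower bound.

| Setting | Step size $1/\beta$ | Limit of small steps |
|---|---|---|
| Any quadratic, $z_0=0$ | $\frac12\log_2\frac1\gamma+O(1)$ | $\frac12\ln\frac1\gamma+O(1)$ |
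| Any quadratic, random $z_0$ | $(\frac14+o(1))\log_2 d$ | $(\frac14+o(1))\ln d$ |
| Any smooth convex function | $1/0.8392\ldots$ (Wei et al., 2026) | $1/c_\star\approx1/0.9438$ |

To our knowledge, guarantees of this kind for solvers that stop at the boundary were previously available only for convex objectives.

## 2 Background and Related Work

### 2.1 Solvers that stop at the boundary

Truncated CG is due to Toint (1981) and Steihaug (1983). Yuan (2000) proved that it collects half of the optimal decrease when $H\succ0$. For indefinite $H$, Dragomir et al. (2026) start CG from a small random vector. They note that it may leave the ball along a flat direction with little decrease, and they add a gradient step at the boundary. Their saddle escape analysis assumes that Hessian eigenvalues at critical points are bounded away from zero. We use the same kind of random start and need no assumption on the spectrum.

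### 2.2 First order methods for the non-convex subproblem

Projected gradient descent with a suitable start converges to a global minimizer of (1) (Beck & Vaisbourd, 2018; Carmon & Duchi, 2020). Lanczos and eigenvector methods reach any additive accuracy, at better rates (Gould et al., 1999; Hazan & Koren, 2016; Carmon & Duchi, 2020). None of these methods stops at its first boundary point.

The exponential growth of the bottom eigencomponent is used by Jin et al. (2017), by Carmon & Duchi (2020), and in Lemma 6 of Anonymous (n.d.). We use it too. From the origin, however, that argument produces the logarithm of $|\lambda_1|r/(\gamma\|g\|)$, where $\lambda_1$ is the smallest eigenvalue. This diverges as $g\to0$, which is what happens near a saddle point. Our Lemma 4 leaves only the dependence on the direction of $g$.

### 2.3 Comparing an iterate with the best point at the same distance

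The closest work is Wei et al. (2026). For smooth convex objectives, they prove that each iterate of projected gradient descent with step $1/\beta$ collects the fraction $0.8392\ldots$ of the best decrease available at its own distance from the start. This is sharp. For variable steps at most $1/\beta$ they obtain $1/2$. They also show by example that the fraction does not tend to one for small steps (their Section 2.4). We identify the limit.

Gradient descent has been compared with $\ell_2$ regularization by Ali et al. (2019), Wu et al. (2025) and Paik et al. (2026). Like Ali et al., we compare the two one eigenvalue at a time. Spiralling trajectories of convex functions appear in Daniilidis et al. (2010) and, as worst cases for momentum, in Hernanz (2026). Building a convex function from prescribed tangent planes is standard in convex interpolation (Taylor et al., 2017).

**Notations:** The eigenvalues of $H$ are $\lambda_1\le\dots\le\lambda_d$, with orthonormal eigenvectors $v_i$, and $a^{(i)}=v_i^\top a$. The number $\beta>0$ is an upper bound on $\|H\|_{\rm op}$, and $L=\max\{0,-\lambda_1\}$. For $g\ne0$ the *overlap* is $\gamma=|g^{(1)}|/\|g\|$. If $\lambda_1$ is repeated, $v_1$ may be chosen to maximize $\gamma$. The achieved and optimal decreases are

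$$D(z)=f(0)-f(z),\qquad D^*(r)=\max_{\|u\|\le r}D(u).$$

## 3 Guarantees for the First Phase

We analyze the iteration $z_{k+1}=z_k-\eta_k\nabla f(z_k)$ for $0\le k<N$. The steps may vary, so the shortened last step of Algorithm 1 is included. Proofs are in the appendix.

**Assumption 1.** *(Step size)* $0<\eta_k\le h/\beta$ for all $k$, where $0<h\le1$.

**Assumption 2.** *(Start)* $z_0=0$ and $g\neq0$.

The start $-\alpha g/\|g\|$ of Anonymous (n.d.) is one gradient step from the origin, so it is covered when $\alpha\beta\le h\|g\|$. Put

$$z=z_N,\qquad T=\sum_{k<N}\eta_k,\qquad \bar\eta=\max_{k<N}\eta_k,\qquad \kappa=\frac{h}{\ln(1+h)}.$$

We have $1\le\kappa\le\min\{1+h/2,\ 1/\ln2\}$. By *gradient flow* we mean that $z$ is the solution at time $T>0$ of $\dot z=-\nabla f(z)$ from the origin. In that case we set $h=\bar\eta=0$ and $\kappa=1$.

### 3.1 Properties of the iterates

For $\lambda\in[-\beta,\beta]$ define

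$$P(\lambda)=\prod_{k<N}(1-\eta_k\lambda),\qquad \phi(\lambda)=\sum_{k<N}\eta_k\prod_{j<k}(1-\eta_j\lambda).$$

For the flow, take $P(\lambda)=e^{-T\lambda}$ and $\phi(\lambda)=\int_0^Te^{-t\lambda}dt$. In both cases $P\ge0$, $\phi>0$, $\lambda\phi=1-P$ and $z=-\phi(H)g$. Let

$$A=1/\phi,\qquad B=P/\phi=A-\lambda,\qquad S=A+B.$$

A subscript $i$ denotes evaluation at $\lambda_i$. Substitution gives

$$g^{(i)}=-A_iz^{(i)},\qquad \nabla f(z)^{(i)}=-B_iz^{(i)},\qquad D(z)=\tfrac12\sum_iS_i\,(z^{(i)})^2>0. \tag{2}$$

**Lemma 1.** *On $[-\beta,\beta]$ the following hold.*

- *(a) $A$ is non-decreasing, $B$ is non-increasing, and $A(0)=B(0)=1/T$.*
- *(b) If $\lambda<0$, then $|\lambda|T/\kappa\le\ln P(\lambda)\le|\lambda|T$.*
- *(c) $S\ge2/(T+\bar\eta)$.*

We attach two numbers to each eigendirection:

$$\pi_i=\frac{S_i\,(z^{(i)})^2}{2D(z)},\qquad \xi_i=\ln\max\{1,P_i\}.$$

The first is its share of the decrease, so $\sum_i\pi_i=1$. The second measures how much it has been amplified, and $\xi_1\ge\xi_i\ge0$. We next apply weak duality with the multiplier $\mu=B_1$, for which the first coordinate of $z$ satisfies the KKT equation exactly.

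**Lemma 2.** *(Duality gap) With $\mu=B_1$,*

$$\frac{D^*(\|z\|)}{D(z)}\le1+\sum_{i\ge2}\pi_iG_i,\qquad\text{where } G_i=\frac{(\mu-B_i)^2}{(\lambda_i+\mu)S_i}.$$

Each term is controlled by how far direction $i$ lags behind direction $1$ in amplification.

**Lemma 3.** *We have $\mu\le L+1/T$ and $G_i\le\frac\kappa2(\xi_1-\xi_i)+C$. Here $C=(1+h)/2$ for gradient descent and $C=9/100$ for the flow.*

### 3.2 Approximation ratio

The lag $\xi_1-\xi_i$ is unbounded as $T$ grows. But a direction that lags far behind can keep a large share $\pi_i$ only if it started far ahead, and that requires a small overlap. The next lemma makes this precise.

**Lemma 4.** *(Average lag) Suppose $\gamma>0$, and let $b\ge0$ satisfy $\kappa e^b\le1/\ln2$. Then*

$$\sum_{i\ge2}\pi_i\Big(\xi_1-\xi_i+\frac b2\Big)\le\ln\frac1\gamma .$$

Together these lemmas give the main result.

**Theorem 5.** *Let $H$ be any symmetric matrix and let $\gamma>0$. Under Assumptions 1 and 2, every iterate $z=z_N$ satisfies*

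$$D^*(\|z\|)\le\Big(\frac{3+h}{2}+\frac\kappa2\ln\frac1\gamma\Big)D(z)\le\Big(2+\frac12\log_2\frac1\gamma\Big)D(z). \tag{3}$$

*Every point $z$ of the gradient flow satisfies*

$$D^*(\|z\|)\le\Big(1+\frac12\ln\frac1\gamma\Big)D(z). \tag{4}$$

*In particular, Algorithm 1 with $z_0=0$ and $\eta\le h/\beta$ either returns a point of norm $r$ satisfying (3), or converges to a global minimizer of (1).*

**Remarks:** Equality holds in (4) when $\gamma=1$. An overlap of $2^{-20}$ still guarantees one twelfth of the optimal decrease. Since the bounds hold along the whole trajectory, one run also serves every smaller radius. This is useful when the outer method rejects a step and shrinks $r$.

### 3.3 Random start and the hard case

Theorem 5 says nothing when $g^{(1)}=0$. A random start covers every instance, including $g=0$. The decrease is still measured from the origin.

**Theorem 6.** *Let $d\ge3$ and $\alpha,\delta\in(0,1)$. Put*

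$$\Lambda=\ln\Big(1+\frac{2\sqrt d}{\alpha\delta}\Big),\qquad\varepsilon=2\alpha(1+\kappa\Lambda),$$

*and suppose $\varepsilon<1$. For any $H$ and $g$, run Algorithm 1 with $\eta\le h/\beta$ from a uniformly random point of norm $\alpha r$. With probability at least $1-\delta$, it either converges to a global minimizer of (1) or returns a point $z$ with*

$$D^*(r)\le\frac{3+\kappa\Lambda/2}{1-\varepsilon}\,D(z).$$

*For $\alpha=\delta=(\ln d)^{-2}$ and large $d$, this factor is $\frac\kappa4\ln d+O(\ln\ln d)$.*

### 3.4 General convex objectives

Without negative curvature, the overlap plays no role and the objective need not be quadratic. Define

$$J=\min_{\sigma>0}\Big\{\sigma+\frac{\arccos^2(e^{-\sigma}/2)}{\sigma}\Big\},\qquad c_\star=1-e^{-J}. \tag{5}$$

The minimum exists because the expression tends to infinity at both ends. Numerically it is attained near $\sigma=1.23$, with $J\approx2.8789$ and $c_\star\approx0.9438$.

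**Theorem 7.** *Let $f:\mathbb R^d\to\mathbb R$ be convex with $\beta$-Lipschitz gradient, and let $\mathcal C\ni0$ be closed and convex. Starting from $z_0=0$, let $z_{k+1}$ be the projection of $z_k-\eta_k\nabla f(z_k)$ onto $\mathcal C$, where $0<\eta_k\le h/\beta$ and $h<2$. Then for every $N\ge1$ and every $u\in\mathcal C$ with $\|u\|\le\|z_N\|$,*

$$D(z_N)\ge(1-h/2)\,c_\star\,D(u).$$

**Remarks:** This improves the constant $0.8392\ldots$ of Wei et al. (2026) for $h\le0.22$, and their variable-step constant $1/2$ for $h\le0.94$. At $h=1$ their bounds are better. Letting $h\to0$ shows that gradient flow collects the fraction $c_\star$. In that limit, Phase II can increase the decrease on a convex problem by at most $6\%$.

## 4 Worst-Case Instances

We now examine the bounds on instances that can be solved in closed form.

### 4.1 Comparison with truncated CG

Take $H=\operatorname{diag}(-1,1)$, $g=a(1,1)/\sqrt2$ with $a>0$, and $r=1$. Since $g^\top Hg=0$, truncated CG goes straight to the boundary point $-g/\|g\|$. Its decrease is $a$, while $D^*(1)\ge1/2$, so its fraction tends to zero with $a$. Here $\gamma=1/\sqrt2$, and Theorem 5 gives Algorithm 1 a fraction of at least $4/9$ for every $a$.

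### 4.2 Sharpness of the logarithmic factors

One flat direction and one direction of negative curvature are enough. The iterate reaches the boundary along the flat direction before the other has grown large.

**Proposition 8.** *For every $\gamma\in(0,1)$, $h\in(0,1]$ and $r>0$, there is a two-dimensional instance with overlap $\gamma$ on which Algorithm 1, with $z_0=0$ and $\eta=h/\beta$, returns a point $z$ satisfying*

$$\frac{D^*(r)}{D(z)}\ge\frac\kappa2\ln\frac1\gamma-\frac h2-\frac14.$$

*The same holds for the flow, with $h=0$.*

So the first bound in (3) is sharp to within an additive $11/4$, and (4) is sharp to within $5/4$.

**Proposition 9.** *Fix $h\in(0,1]$. For large $d$ there is an instance with the following property. For every $\alpha\in(0,1)$, the algorithm of Theorem 6 with $\eta=h/\beta$ returns, with probability at least $1-2/\ln^2d$, a point $z$ with*

$$D^*(r)\ge\Big(\frac\kappa4\ln d-O(\ln\ln d)\Big)D(z).$$

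### 4.3 Sharpness of the convex constant

**Proposition 10.** *For every $c>c_\star$ there is a convex function on $\mathbb R^2$ with Lipschitz gradient such that, for every sufficiently small constant step size, some iterate of unconstrained gradient descent has $D(z_N)<c\,D^*(\|z_N\|)$.*

With Theorem 7, this shows that the best constant valid for all smooth convex functions tends to $c_\star$ as $h\to0$.

## 5 Discussion

Dropping Phase II costs a small constant factor on convex problems. On indefinite quadratics it costs a logarithmic factor, which depends only on the overlap, or only on the dimension if the start is random. These results concern the quality of the step and not its cost. Phase I can be slow on ill-conditioned problems, and from the origin the Lanczos method does at least as well on the same Krylov space. Two questions remain: whether a comparable guarantee holds with momentum, and what the exact convex constant is for variable steps.

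## References

A. Ali, J. Z. Kolter, and R. J. Tibshirani. A continuous-time view of early stopping for least squares. In *AISTATS*, 2019.

Anonymous. Better generalization by efficient trust region method. Manuscript under double-blind review, n.d.

A. Beck and Y. Vaisbourd. Globally solving the trust region subproblem using simple first-order methods. *SIAM Journal on Optimization*, 28(3), 2018.

H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

Y. Carmon and J. C. Duchi. First-order methods for nonconvex quadratic minimization. *SIAM Review*, 62(2), 2020.

A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust Region Methods*. SIAM, 2000.

A. Daniilidis, O. Ley, and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94(2), 2010.

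R.-A. Dragomir, X. Jiang, B. Sun, and N. Boumal. A practical randomized trust-region method to escape saddle points in high dimension. *arXiv:2603.15494*, 2026.

N. I. M. Gould, S. Lucidi, M. Roma, and Ph. L. Toint. Solving the trust-region subproblem using the Lanczos method. *SIAM Journal on Optimization*, 9(2), 1999.

E. Hazan and T. Koren. A linear-time algorithm for trust region problems. *Mathematical Programming*, 158, 2016.

M. Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. *arXiv:2611.12310*, 2026.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

S. Paik, K. Zhou, M. Telgarsky, and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. *arXiv:2512.24999*, 2026.

T. Steihaug. The conjugate gradient method and trust regions in large scale optimization. *SIAM Journal on Numerical Analysis*, 20(3), 1983.

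A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

Ph. L. Toint. Towards an efficient sparsity exploiting Newton method for minimization. In *Sparse Matrices and Their Uses*. Academic Press, 1981.

Y. Wei, Z. Zhu, and Y. Xia. A same-radius guarantee for projected gradient descent in convex optimization. *arXiv:2612.29890*, 2026.

J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Benefits of early stopping in gradient descent for overparameterized logistic regression. *arXiv:2502.13283*, 2025.

Y. Yuan. On the truncated conjugate gradient method. *Mathematical Programming*, 87:561–573, 2000.

## A Proofs

### A.1 Proof of Lemma 1

*Proof.* It suffices to treat gradient descent. The flow is the limit of $N$ steps of size $T/N$, with $h=\beta T/N\to0$.

(a) Each factor $1-\eta_j\lambda$ is non-negative and non-increasing. Hence $P$ and $\phi$ are non-increasing, and $A$ is non-decreasing. For $\lambda<\beta$,

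$$1/B=\sum_{k<N}\eta_k\prod_{k\le j<N}(1-\eta_j\lambda)^{-1}$$

is non-decreasing. Continuity of $B$ covers $\lambda=\beta$. Finally, $P(0)=1$ and $\phi(0)=T$.

(b) Concavity gives $a/\kappa\le\ln(1+a)\le a$ for $a\in[0,h]$. Sum this over $a=\eta_k|\lambda|$.

(c) We have $S(0)=2/T$, and $S=\lambda(1+P)/(1-P)$ for $\lambda\neq0$. For $\lambda<0$, part (b) gives

$$S=|\lambda|\coth\big(\tfrac12\ln P\big)\ge\frac{2|\lambda|}{\ln P}\ge\frac2T. \tag{6}$$

For $\lambda>0$, let $t(p)=(1-p)/(1+p)$. For $p,q\in[0,1]$,

$$t(pq)=\frac{t(p)+t(q)}{1+t(p)t(q)}\le t(p)+t(q).$$

Therefore $t(P)\le\sum_k\eta_k\lambda/(2-\eta_k\lambda)\le T\lambda/(2-\bar\eta\lambda)$. Since $t(P)\le1$, we get

$$2t(P)\le T\lambda+\bar\eta\lambda\, t(P)\le(T+\bar\eta)\lambda.$$

The claim follows from $S=\lambda/t(P)$. □

### A.2 Proof of Lemma 2

*Proof.* We have $\mu\ge0$ and $\lambda_i+\mu\ge\lambda_1+B_1=A_1>0$. So $f_\mu(u)=f(u)+\frac\mu2\|u\|^2$ is a strictly convex quadratic. By (2), its gradient at $z$ has coordinates $(\mu-B_i)z^{(i)}$. For $\|u\|\le\|z\|$,

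$$D(u)-D(z)\le f_\mu(z)-f_\mu(u)\le f_\mu(z)-\min f_\mu=\frac12\sum_i\frac{(\mu-B_i)^2(z^{(i)})^2}{\lambda_i+\mu}.$$

The right side equals $D(z)\sum_i\pi_iG_i$, and $G_1=0$. □

### A.3 Proof of Lemma 3

*Proof.* If $\lambda_1<0$, then $\mu=L+A_1\le L+1/T$. Otherwise $\mu\le B(0)=1/T$. In both cases $LT\le\kappa\xi_1$, by Lemma 1(b) or because $L=0$.

**i) $\lambda_i<0$.** By Lemma 1(a),

$$0\le\mu-B_i=\lambda_i-\lambda_1+A_1-A_i\le\lambda_i-\lambda_1\le\lambda_i+\mu .$$

With the identity in (6), this gives

$$G_i\le\frac{\lambda_i-\lambda_1}{S_i}=\Big(\frac L{|\lambda_i|}-1\Big)\tanh\frac{\xi_i}2.$$

Lemma 1(b) gives $L/|\lambda_i|\le\kappa\xi_1/\xi_i$. Using $\tanh x\le\min\{x,1\}$ and $\kappa-1\le h/2$,

$$G_i\le\Big(\kappa\,\frac{\xi_1-\xi_i}{\xi_i}+\kappa-1\Big)\tanh\frac{\xi_i}2\le\frac\kappa2(\xi_1-\xi_i)+\frac h2 .$$

**ii) $\lambda_i\ge0$.** Here $\xi_i=0$ and $B_i\le\min\{\mu,1/T\}$. For $m\ge B_i$, the function $(m-B_i)^2/(m+\lambda_i)$ has derivative $2q-q^2$, where $q=(m-B_i)/(m+\lambda_i)\in[0,1]$. It is therefore non-decreasing and 1-Lipschitz. Since $\mu\le L+1/T$,

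$$G_i\le\frac L{S_i}+\epsilon_i,\qquad \epsilon_i=\frac{(1/T-B_i)^2}{(1/T+\lambda_i)S_i}.$$

By Lemma 1(c), $L/S_i\le(LT+L\bar\eta)/2\le\frac\kappa2\xi_1+\frac h2$. It remains to bound $\epsilon_i$.

Put $w=1/T-B_i\ge0$. Since $B_i\ge0$ and $B_i+\lambda_i=A_i\ge1/T$, we have $w\le\min\{1/T,\lambda_i\}$. So $w\le\frac12(1/T+\lambda_i)$ and $w\le A_i\le S_i$. Hence $\epsilon_i\le1/2$, which proves the claim for gradient descent.

**iii) The constant for the flow.** We show $\epsilon_i\le9/100$. If $\lambda_i=0$, then $\epsilon_i=0$. Otherwise put $x=T\lambda_i$ and $t=\tanh(x/2)$. Then $TS_i=x/t$. Also $t\le x/2$ gives

$$TB_i=\frac{x}{e^x-1}\ge\frac2{e^x+1}=1-t.$$

Thus $\epsilon_i\le t^3/(x+x^2)$. The series $x=2t+\frac23t^3+\frac25t^5+\cdots$ has positive terms, so $x\ge2t+\frac23t^3$ and $x^2\ge4t^2+\frac83t^4+\frac{16}9t^6$. Therefore

$$\frac{x+x^2}{t^3}\ge2t^{-2}+4t^{-1}+\frac23+\frac83t+\frac{16}9t^3\ge\frac{100}9 .$$

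The last step applies $t^n\ge1+n\ln t$ to each term. The logarithms cancel because $-4-4+\frac83+\frac{16}3=0$. □

### A.4 Proof of Lemma 4

*Proof.* Let $\Phi(y)=\int_0^1e^{sy}ds$. This function is convex, and $y\Phi(y)=e^y-1$. For $x,y\ge0$,

$$\Phi(x)\Phi(y)\le\Phi(x+y)\le e^x\Phi(y),\qquad (\ln2)\,\Phi(y)\ge y. \tag{7}$$

The first inequality is Chebyshev's integral inequality, and the second is immediate. For the third, use $y(y-2)^2\ge0$ and then the AM–GM inequality:

$$\Phi(y)\ge1+\frac y2+\frac{y^2}6+\frac{y^3}{24}\ge1+\frac y3+\frac{y^2}3\ge\Big(\frac13+\frac2{\sqrt3}\Big)y\ge\frac y{\ln2}.$$

Let $\psi=S/A^2=\phi\,(1+P)$. It is positive and non-increasing, with $\psi(0)=2T$. By (2), $\pi_i$ is proportional to $\psi_i(g^{(i)})^2$. Hence $\pi_1>0$ and

$$\frac1{\gamma^2}=1+\frac1{\pi_1}\sum_{i\ge2}\pi_i\frac{\psi_1}{\psi_i}. \tag{8}$$

If $\lambda_i<0$, then $\psi_i=(e^{2\xi_i}-1)/|\lambda_i|$, so Lemma 1(b) gives

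$$\frac{2T}\kappa\Phi(2\xi_i)\le\psi_i\le2T\,\Phi(2\xi_i).$$

The upper bound also holds when $\lambda_i\ge0$. Thus, if $\lambda_1<0$, (7) yields

$$\frac{\psi_1}{\psi_i}\ge\frac{\Phi(2\xi_1)}{\kappa\,\Phi(2\xi_i)}\ge\frac1\kappa\Phi\big(2(\xi_1-\xi_i)\big).$$

If $\lambda_1\ge0$, the same bound holds because all $\xi_i$ vanish and $\psi_1\ge\psi_i$. Put $y_i=2(\xi_1-\xi_i)+b$. By (7) and the hypothesis on $b$,

$$\psi_1/\psi_i\ge\Phi(y_i)/(\kappa e^b)\ge(\ln2)\,\Phi(y_i).$$

Let $q=1-\pi_1$. If $q=0$ there is nothing to prove. Otherwise let $y=q^{-1}\sum_{i\ge2}\pi_iy_i$. By (8), Jensen's inequality and (7),

$$\frac1{\gamma^2}\ge1+\frac q{\pi_1}(\ln2)\,\Phi(y)\ge1+\frac q{\pi_1}(\ln2)\,\Phi(\pi_1y)\,\Phi(qy)\ge1+qy\,\Phi(qy)=e^{qy}.$$

So $qy\le2\ln(1/\gamma)$, which is the claim. □

### A.5 Proof of Theorem 5

*Proof.* For gradient descent, Lemmas 2 and 3 give

$$\frac{D^*(\|z\|)}{D(z)}\le\frac{3+h}2+\frac\kappa2\sum_{i\ge2}\pi_i(\xi_1-\xi_i). \tag{9}$$

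Lemma 4 with $b=0$ now gives (3).

For the flow, the same two lemmas bound the ratio by $1+\frac12\sum_{i\ge2}\pi_i(\xi_1-\xi_i+0.18)$. Since $e^{0.36}<1.44<1/\ln2$, Lemma 4 applies with $b=0.36$ and gives (4).

Finally, suppose that Algorithm 1 never returns. If $\lambda_1<0$, then $|z_k^{(1)}|\ge k\eta|g^{(1)}|$ is unbounded, so we must have $H\succeq0$. Boundedness also forces $g^{(i)}=0$ whenever $\lambda_i=0$, and those coordinates stay constant. The others converge to $-g^{(i)}/\lambda_i$, because $0\le1-\eta\lambda_i<1$. The limit is a feasible stationary point of a convex function, hence a global minimizer. □

### A.6 Proof of Theorem 6

*Proof.* Dividing $g$ and the iterates by $r$, we may assume $r=1$. Write $z_0=\alpha\omega$, with $\omega$ uniform on the unit sphere. Let $z=z_N$ be any iterate or the returned point, and form $P$, $\phi$, $B$ and $\xi_1$ from the steps taken so far. Then

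$$z=P(H)z_0-\phi(H)g. \tag{10}$$

We first bound $\xi_1$. If $L=0$, then $\xi_1=0$. If $L>0$, (10) gives

$$2\ge|z^{(1)}-z_0^{(1)}|=(e^{\xi_1}-1)\,\big|\alpha\omega^{(1)}-g^{(1)}/L\big|.$$

For $d\ge3$, the density of $\omega^{(1)}$ is at most $\Gamma(\frac d2)/\big(\sqrt\pi\,\Gamma(\frac{d-1}2)\big)\le\sqrt{d/(2\pi)}$. So the last factor is at least $\alpha\delta/\sqrt d$ with probability at least $1-\delta$. On this event, $\xi_1\le\Lambda$ throughout the run.

When $L>0$, $\xi_1$ grows linearly with the number of full steps, so on this event the algorithm returns. When $L=0$ and the algorithm never returns, the argument for $H\succeq0$ in A.5 shows convergence to a global minimizer.

Now let $z$ be the returned point, and put $\tilde g=g-B(H)z_0$. By (10), $z=-\phi(H)\tilde g$. So the same steps, started from the origin, produce $z$ for the quadratic with linear term $\tilde g\ne0$. Denote its decreases by $\tilde D$ and $\tilde D^*$. Inequality (9) needs no assumption on the overlap, and it gives

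$$\tilde D^*(1)\le(2+\kappa\Lambda/2)\,\tilde D(z).$$

By (2) and Lemma 1(c), $\tilde D(z)\ge1/(T+\bar\eta)\ge1/(2T)$. By Lemmas 1 and 3,

$$\|\tilde g-g\|\le\alpha B_1\le\alpha(L+1/T)\le\alpha(1+\kappa\Lambda)/T\le\varepsilon\tilde D(z).$$

Hence $D$ and $\tilde D$ differ by at most $\varepsilon\tilde D(z)$ on the unit ball. It follows that $D(z)\ge(1-\varepsilon)\tilde D(z)$ and $D^*(1)\le(3+\kappa\Lambda/2)\tilde D(z)$, which proves the bound.

For $\alpha=\delta=(\ln d)^{-2}$, we have $\Lambda=\frac12\ln d+O(\ln\ln d)$ and $\varepsilon=O(1/\ln d)$. □

### A.7 Proof of Theorem 7

*Proof.* Put $w_k=(z_k-z_{k+1})/\eta_k$, $\Delta_k=\eta_k\|w_k\|^2$ and $a=1-h/2$. For $y\in\mathcal C$, smoothness and convexity, followed by the optimality condition of the projection, give

$$\begin{aligned}f(z_{k+1})-f(y)&\le\nabla f(z_k)^\top(z_{k+1}-y)+\tfrac\beta2\|z_{k+1}-z_k\|^2\\&\le w_k^\top(z_{k+1}-y)+\tfrac h2\Delta_k.\end{aligned} \tag{11}$$

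Taking $y=z_k$ shows $D(z_{k+1})-D(z_k)\ge a\Delta_k$. In particular $D(z_{k+1})\ge a\Delta_k\ge0$, so we may assume $D(u)>0$.

Let $E_k=D(u)-D(z_k)/a$. We must prove $E_N\le e^{-J}E_0$, and we may assume $E_N>0$. We have $E_k-E_{k+1}\ge\Delta_k$, so all $E_k$ are positive. Taking $y=u$ in (11),

$$E_{k+1}=f(z_{k+1})-f(u)-\frac h{2a}D(z_{k+1})\le w_k^\top(z_{k+1}-u)=:m_k .$$

Therefore $m_k>0$ and $E_k/E_{k+1}\ge1+\Delta_k/m_k$.

Let $x(t)$, $0\le t\le T$, be the polygon through the points $z_k-u$, with velocity $-w_k$ on segment $k$. On that segment, $-x^\top\dot x$ decreases from $m_k+\Delta_k$ to $m_k$ at rate $\|\dot x\|^2$. So $x$ never vanishes, $\|x\|$ strictly decreases, and

$$\ln\frac{E_0}{E_N}\ge\sum_k\ln\Big(1+\frac{\Delta_k}{m_k}\Big)=\int_0^T\frac{\|\dot x\|^2}{-x^\top\dot x}\,dt .$$

Let $\theta\in[0,\pi]$ be the angle between $x(0)$ and $x(T)$, and let

$$\sigma=\ln\frac{\|x(0)\|}{\|x(T)\|}=\int_0^T\frac{-x^\top\dot x}{\|x\|^2}\,dt>0.$$

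By the Cauchy–Schwarz inequality,

$$\sigma\ln\frac{E_0}{E_N}\ge\Big(\int_0^T\frac{\|\dot x\|}{\|x\|}\,dt\Big)^2\ge\sigma^2+\theta^2. \tag{12}$$

For the last step, note that the integral is the length of the curve $(\ln\|x\|,\ x/\|x\|)$ in the cylinder $\mathbb R\times\mathcal S^{d-1}$. The endpoints of this curve are at distance $\sqrt{\sigma^2+\theta^2}$.

The hypothesis $\|z_N\|\ge\|u\|$ reads $\|x(T)-x(0)\|\ge\|x(0)\|$. Expanding the square gives $\cos\theta\le e^{-\sigma}/2$. So $\theta\ge\arccos(e^{-\sigma}/2)$, and (12) gives $\ln(E_0/E_N)\ge J$. □

### A.8 Proof of Proposition 8

*Proof.* Take $H=\operatorname{diag}(-1,0)$, $\beta=1$ and $g=(\gamma,\sqrt{1-\gamma^2})$, and write $\ell=\ln(1/\gamma)$. For the flow, let $T=\ell$. For gradient descent, take $N=\lfloor\ell/\ln(1+h)\rfloor$ steps of size $h$. If $N=0$, the claimed bound is negative and holds trivially, so assume $N\ge1$.

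In both cases $T\ge\kappa\ell-h$ and $\gamma P(-1)\le1$. By (2),

$$D(z)=\tfrac12\gamma^2\big(P(-1)^2-1\big)+(1-\gamma^2)T\le T+\tfrac12 .$$

Since $\phi(-1)\ge\phi(0)=T$, we have $\|z\|\ge T$. The point $-Tv_1$ shows that $D^*(\|z\|)\ge T^2/2$. The ratio is therefore at least

$$\frac{T^2}{2T+1}\ge\frac T2-\frac14\ge\frac{\kappa\ell}2-\frac h2-\frac14.$$

Rescaling $g$ makes $\|z\|=r$ without changing the ratio or the overlap. The norm strictly increases along the trajectory, so $z$ is its first boundary point. □

### A.9 Proof of Proposition 9

*Proof.* Let $\tau=\frac\kappa2(\ln d-4\ln\ln d)$. Take $H=\operatorname{diag}(-1,0,\dots,0)$, $g=-v_2/\tau$ and $\beta=r=1$. Put $s=(\ln d)/\sqrt d$. By Chebyshev's inequality, both $|z_0^{(1)}|$ and $|z_0^{(2)}|$ are at most $s$ with probability at least $1-2/\ln^2d$. We work on this event.

The second coordinate grows linearly, so the algorithm returns some $z=z_N$. From $z^{(2)}=z_0^{(2)}+T/\tau\le1$ we get $T\le(1+s)\tau$. Since $N\le T/h+1$,

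$$|z^{(1)}|\le s(1+h)^N\le2s\,e^{T/\kappa}.$$

Now $s^2e^{2\tau/\kappa}=(\ln d)^{-2}$ and $s\tau\to0$. Hence

$$D(z)=\tfrac12(z^{(1)})^2+z^{(2)}/\tau\le1/\tau+O(\tau^{-2}).$$

As $D^*(1)\ge D(v_1)=1/2$, we obtain $D^*(1)\ge(\tau/2-O(1))D(z)$. □

### A.10 Proof of Proposition 10

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with $\langle p,x\rangle=\operatorname{Re}(\bar px)$. We start the trajectory at the point $1$; a translation moves the start to the origin.

Let $\sigma$ attain the minimum in (5), and put $\theta=\arccos(e^{-\sigma}/2)$ and $b=\theta/\sigma$. For $s\in[0,\sigma]$ define

$$x(s)=e^{-(1+\mathrm ib)s},\qquad E(s)=e^{-(1+b^2)s},\qquad p(s)=E(s)\,\frac{(1+\mathrm ib)\,x(s)}{|x(s)|^2}.$$

The function $W(y)=\max_{s\in[0,\sigma]}\langle p(s),y\rangle$ is convex and Lipschitz, and $W(0)=0$.

The function $e^{-bv}(\cos v+b\sin v)$ has derivative $-(1+b^2)e^{-bv}\sin v$. On $[-\pi,\pi]$ it is therefore at most its value $1$ at $v=0$. For $s,s'\in[0,\sigma]$ and $\tau=s-s'$ we have $|b\tau|\le\theta<\pi$, so

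$$\langle p(s),x(s')\rangle=E(s)\,e^{\tau}(\cos b\tau+b\sin b\tau)\le E(s)\,e^{(1+b^2)\tau}=E(s'),$$

with equality when $s=s'$. Hence $W(x(s))=E(s)$ and $p(s)\in\partial W(x(s))$.

Moreover, $x'(s)=-p(s)|x(s)|^2/E(s)$. After the time change $dt=|x(s)|^2E(s)^{-1}ds$, the spiral solves $\dot x\in-\partial W(x)$, and it reaches the point $x(\sigma)$ at a finite time $T$. At that point

$$|x(\sigma)-1|^2=1+e^{-2\sigma}-2e^{-\sigma}\cos\theta=1,\qquad W(1)-W(x(\sigma))=1-e^{-J}=c_\star .$$

The point $0$ is also at distance $1$ from the start, and its decrease is $1$. So this flow collects at most the fraction $c_\star$.

It remains to smooth $W$ and discretize. The Moreau envelope $W_\nu$ is convex and has a $1/\nu$-Lipschitz gradient. Since $W$ is Lipschitz, $W_\nu\to W$ uniformly as $\nu\to0$. The gradient flows of $W_\nu$ from a fixed start converge, uniformly on bounded time intervals, to the unique solution of $\dot x\in-\partial W(x)$ (Brezis, 1973, Théorème 3.1 and its proof).

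The fraction is continuous in the endpoint and under uniform convergence of the objective, because its denominator tends to a value of at least $1$. So we can fix $\nu$ such that the flow of $W_\nu$ collects a fraction below $c$ at time $T$. For this $\nu$, the gradient descent iterate with index $\lfloor T/\eta\rfloor$ converges to that point of the flow as $\eta\to0$. Its fraction is therefore below $c$ for all sufficiently small $\eta$. □
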